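\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\elin}{err^{\mathrm{lin}}}
\newcommand{\edet}{err^{\mathrm{det}}}
\newcommand{\emc}{err^{\mathrm{MC}}}

\title{Linear and Nonlinear Sampling Complexity\\ of Deep ReQU Approximation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on $[0,1]^d$ that neural networks approximate at a high rate $\alpha$ may still be hard to recover from point samples. For the ReQU activation function, Abdeljawad and Grohs located the optimal order of uniform recovery up to a factor between $8$ and $64$. We identify the exponent $\gamma$ through which depth and weight growth enter the problem, and prove that the optimal order of linear algorithms is exactly $\frac2d\frac{\alpha}{\alpha+\gamma}$. For arbitrary deterministic or randomized algorithms, the order lies between this number and $\frac4{d+1}\frac{\alpha}{\alpha+\gamma}$. Both constants are best possible: the first bound is attained for small $\alpha$, and the second is correct up to a relative error of $10/\alpha$. In particular, for $d\ge2$ and large $\alpha$, nonlinear recovery from scattered points has a higher order than every linear method and every method that samples on a grid.
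\end{abstract}

\section{Introduction}\label{sec:intro}

The success of deep learning is often attributed to the \emph{expressivity} of neural networks, whose study began with the universality theorems of Cybenko \cite{Cybenko} and of Hornik, Stinchcombe and White \cite{HSW}. Expressivity guarantees that a good network exists. It does not say how many values of the target function are needed to find one.

Several recent works address this second question. Grohs and Voigtlaender \cite{GV} found the exact order of uniform recovery for functions that are well approximated by ReLU networks. It never exceeds $1/d$, however fast the approximation is. Berner, Grohs and Voigtlaender \cite{BGV} proved non-asymptotic bounds for fixed ReLU architectures. Grohs, Lanthaler and Trautner \cite{GLT} treated $L^p$ norms and neural operators, and Grohs and Tr\"odler \cite{GT} treated $\tanh$ networks in finite precision. We consider the rectified quadratic unit (ReQU) $\varrho_2(s)=\max(0,s)^2$, for which the problem was studied by Abdeljawad and Grohs \cite{AG}.

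The target class is the unit ball $U=U^{\alpha,\infty}_{\bl,\bc,\varrho_2}([0,1]^d)$ of a \emph{neural network approximation space} in the sense of \cite{GKNV,GV,AG}. For every $n$, its elements can be approximated uniformly to accuracy $n^{-\alpha}$ by ReQU networks with at most $\bl(n)$ layers and at most $n$ nonzero weights of size at most $\bc(n)$. An algorithm with $m$ samples is a map
\[
A(f)=Q\bigl(f(x_1),\dots,f(x_m)\bigr).
\]
The \emph{optimal order} $\edet(U)$ is the supremum of all $\beta$ for which such algorithms achieve a worst-case uniform error $O(m^{-\beta})$. Requiring $Q$ to be linear gives $\elin(U)$, and allowing randomization gives $\emc(U)$.

Suppose that $\bc(n)$ grows like $n^\theta$ up to logarithmic factors and that the maximal depth $\bl^\ast=\sup_n\bl(n)$ is finite. For $\bl\ge5$, the main theorem of \cite{AG} states that
\begin{equation}\label{eq:AG}
\frac1d\cdot\frac{\alpha}{\alpha+\gamma_0}\le \edet(U)\le\frac{64}{d}\cdot\frac{\alpha}{8\alpha+\gamma_0},
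\qquad \gamma_0=(2^{\bl^\ast}-1)(\theta+\tfrac12).
\end{equation}
We know of no later improvement of either bound. Our results are Theorems \ref{thm:upper} and \ref{thm:hard}, which in this situation read as follows.

\begin{theorem}\label{thm:main}
Let $d\in\N$ and $\alpha>0$. Let $\bl,\bc$ be non-decreasing, with $3\le\bl^\ast<\infty$ and $\bc(n)\asymp n^\theta(\log(2n))^\zeta$ for some $\theta\ge0$ and $\zeta\in\R$. Set
\[
\gamma:=(2^{\bl^\ast}-1)\,\theta+\lfloor 2^{\bl^\ast}/3\rfloor .
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item The optimal order of linear algorithms is
$\displaystyle \elin(U)=\frac2d\cdot\frac{\alpha}{\alpha+\gamma}$.
\item The optimal orders of arbitrary algorithms satisfy
\[
\max\Bigl\{\frac2d\cdot\frac{\alpha}{\alpha+\gamma},\ \frac4{d+1}\cdot\frac{\alpha-10}{\alpha+\gamma}\Bigr\}
\le\edet(U)\le\emc(U)\le\frac4{d+1}\cdot\frac{\alpha}{\alpha+\gamma}.
\]
\item If $d=1$, or if $\bl^\ast\ge4$ and $\alpha\le1-\frac1{2\gamma}$, then
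$\displaystyle \edet(U)=\emc(U)=\frac2d\cdot\frac{\alpha}{\alpha+\gamma}$.
\end{enumerate}
\end{theorem}

For all parameters, the lower bound in (ii) is more than twice the lower bound in \eqref{eq:AG}, and the upper bound is less than half of the upper bound in \eqref{eq:AG}. The two ends of (ii) differ by a factor smaller than $2$. This factor tends to $1$ as $\alpha\to\infty$, uniformly in $d$, $\bl$ and $\bc$. In particular, the supremum of the achievable orders is now known exactly:
\[
\lim_{\alpha\to\infty}\edet(U)=\lim_{\alpha\to\infty}\emc(U)=\frac4{d+1},
\]
whereas \eqref{eq:AG} places this limit in $[1/d,8/d]$. For $d\ge2$ and $\alpha>40$ we obtain $\edet(U)>\elin(U)$; an advantage of nonlinear recovery is also known for Barron spaces \cite{Voigt}. For $d\ge2$ and $\bl^\ast\ge4$, parts (ii) and (iii) show that no formula $\mathrm{const}\cdot\alpha/(\alpha+\gamma)$ holds for all $\alpha$, in contrast with the ReLU case. Outside the range of (iii) we do not determine $\edet(U)$ exactly, and we make no claim about running times.

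The number $4/(d+1)$ has a geometric meaning. A ReQU network of bounded size with bounded weights can form a bump of height $h^4$ on a box with sides $h,\dots,h,h^2$, which has volume $h^{d+1}$. Our main estimate, Lemma \ref{lem:remez}, shows that away from the boundary of the cube no such network is substantially more concentrated.

It is suggested in \cite{AG} that similar results hold for the rectified power units $\max(0,s)^r$. We confirm this in Appendix \ref{app:repu}, where we find the exact linear order for every integer $r\ge2$.

\subsection{Notation}

We put $\varrho_r(s)=\max(0,s)^r$. The Euclidean norm is $|\cdot|$, and $B$ is the closed unit ball of $\R^d$. For a set $E$, the symbol $|E|$ is its cardinality or its Lebesgue measure. Unless stated otherwise, $\|\cdot\|_\infty$ is the uniform norm on $[0,1]^d$. We use $\widehat\chi(\xi)=\int\chi(y)e^{-i\xi\cdot y}\,dy$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,\alpha,\bl,\bc$ and on fixed auxiliary parameters. They never depend on $n$, $m$, the scale $h$, the location of a bump, or the particular network.

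\subsection{Organization of the Paper}

Section \ref{sec:setting} fixes the setting. Section \ref{sec:bumps} constructs two families of bump functions in $U$. The algorithms are analyzed in Section \ref{sec:upper}, and the hardness results follow in Section \ref{sec:hard}. Appendix \ref{app:aux} proves two auxiliary lemmas, and Appendix \ref{app:repu} treats higher powers.

\section{Sampling complexity on ReQU approximation spaces}\label{sec:setting}

We work in the framework of \cite{GV,AG}. Only the growth exponents \eqref{eq:gamma} differ from those used there.

\subsection{Neural networks and their realizations}

\begin{definition}
A network with $L$ layers is a tuple $((A_1,b_1),\dots,(A_L,b_L))$ with $A_j\in\R^{N_j\times N_{j-1}}$, $b_j\in\R^{N_j}$, $N_0=d$ and $N_L=1$. Its \emph{weights} are the entries of all $A_j$ and $b_j$, and its \emph{widths} are $N_1,\dots,N_L$. Put
\[
z_1(x)=A_1x+b_1,\qquad z_j(x)=A_j\varrho_2(z_{j-1}(x))+b_j\quad(2\le j\le L),
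\]
with $\varrho_2$ acting componentwise. The components of $z_j$ are the \emph{neurons} of layer $j$, and they are \emph{hidden} if $j<L$. The network \emph{realizes} the function $z_L:[0,1]^d\to\R$.
\end{definition}

A bounded quantity can be passed through a layer by the identity
\begin{equation}\label{eq:id}
s=\frac{\varrho_2(M+s)-\varrho_2(M-s)}{4M}\qquad(|s|\le M).
\end{equation}

\subsection{Neural network approximation spaces}

Throughout, $\bl,\bc:\N\to\N\cup\{\infty\}$ are non-decreasing and $\bl^\ast=\sup_n\bl(n)\ge3$. Let $\Sigma_n$ be the set of functions realized with at most $\bl(n)$ layers and at most $n$ nonzero weights, all of modulus at most $\bc(n)$. These sets increase with $n$ and are closed under multiplication by scalars in $[-1,1]$. By \cite[Lemma 2.3]{AG}, the unit ball of the approximation space is
\[
U=\Bigl\{f\in C([0,1]^d):\ \|f\|_\infty\le1\ \text{ and }\inf_{F\in\Sigma_n}\|f-F\|_\infty\le n^{-\alpha}\text{ for all }n\in\N\Bigr\}.
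\]
The reader may take this as the definition of $U$.

For $n\in\N$, put $n_j=n$ if $j$ is even and $n_j=1$ if $j$ is odd. For $C\ge1$, define $S_0=1$ and $S_j=Cn_jS_{j-1}^2$. Induction gives
\begin{equation}\label{eq:S}
S_j=S_j(n,C)=C^{2^j-1}\,n^{\lfloor2^j/3\rfloor}.
\end{equation}
With $L$ ranging over the positive integers not exceeding $\bl^\ast$, set
\begin{equation}\label{eq:gamma}
\gamma_-=\sup_L\liminf_{n\to\infty}\frac{\log S_L(n,\bc(n))}{\log n},\qquad
\gamma_+=\sup_L\limsup_{n\to\infty}\frac{\log S_L(n,\bc(n))}{\log n}.
\end{equation}
Then $2\le\gamma_-\le\gamma_+\le\infty$, and both exponents are infinite if $\bl^\ast=\infty$. Under the hypotheses of Theorem \ref{thm:main}, both equal the number $\gamma$ defined there. From now on, $\gamma$ denotes an auxiliary number below $\gamma_-$ or above $\gamma_+$.

\subsection{Linear, deterministic and Monte Carlo optimal orders}

A \emph{deterministic method} with $m$ samples has the form $A(f)=Q(f(x_1),\dots,f(x_m))$, with points $x_i\in[0,1]^d$ and an arbitrary map $Q:\R^m\to C([0,1]^d)$. It is \emph{linear} if $Q$ is linear. Its error is $\sup_{f\in U}\|f-A(f)\|_\infty$.

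A \emph{Monte Carlo method} with $m$ samples is a random deterministic method $A$ such that each $A(f)$ is measurable and the number of samples is measurable with expectation at most $m$. Its error is $\sup_{f\in U}\E\|f-A(f)\|_\infty$.

For $\star\in\{\mathrm{lin},\mathrm{det},\mathrm{MC}\}$, let $e^\star_m$ be the infimum of the errors of the respective methods, and let
\[
err^\star(U)=\sup\{\beta\ge0: e^\star_m=O(m^{-\beta})\}.
\]
The errors $e_m^\star$ are non-increasing in $m$, and $\elin(U)\le\edet(U)\le\emc(U)$. The following lemma is Bakhvalov's averaging argument \cite{Bakh}, which is also used in \cite{GV,AG}.

\begin{lemma}\label{lem:avg}
Suppose that $\pm f_1,\dots,\pm f_{2m}\in U$, that $f_if_j=0$ for $i\ne j$, and that $\|f_i\|_\infty\ge\varepsilon$ for all $i$. Then $e^{\mathrm{MC}}_m\ge\varepsilon/2$.
\end{lemma}

\begin{proof}
Let $A$ be deterministic with $m'$ samples. At least $2m-m'$ of the $f_i$ vanish at all sample points. For these, $A(f_i)=A(-f_i)$, so the errors at $f_i$ and $-f_i$ add up to at least $2\varepsilon$. The average error over all $4m$ functions is therefore at least $\varepsilon(1-\frac{m'}{2m})$. For a Monte Carlo method, take expectations and use $\E m'\le m$.
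\end{proof}

\section{Properties of the unit ball $U$}\label{sec:bumps}

We first show that a network can be amplified by the factor $S_L$ using only $O(n)$ weights. The construction combines the alternation of wide and narrow layers from \cite{GV} with the repeated squaring from \cite[Lemma 3.2]{AG}, where of the order of $n^8$ weights are used.

\begin{definition}
Let $n,q\in\N$. A network is \emph{$(n,q)$-balanced} if
\begin{itemize}
\item its odd hidden layers have width at most $qn$, and its even layers have width at most $q$;
\item all weights are bounded by $q$, and for even $j$ the entries of $A_j$ are bounded by $q/n$.
\end{itemize}
\end{definition}

To \emph{replicate} a hidden layer means to replace each of its neurons by $n$ copies and to divide their outgoing weights by $n$. This does not change the realization. A network whose widths and weights are bounded by $q$ becomes $(n,q)$-balanced when its odd hidden layers are replicated.

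\begin{lemma}\label{lem:amplify}
Given $q,L\in\N$, there are $\kappa>0$ and $K\in\N$, depending only on $d,q,L$, with the following property. Let $C\ge1$, and let $G$ be realized by an $(n,q)$-balanced network with at most $L$ layers. Then $\kappa S_L(n,C)G$ is realized with $L$ layers and at most $Kn$ nonzero weights, all bounded by $C$.
\end{lemma}

\begin{proof}
In the first two steps $q$ is enlarged, but only in terms of $d,q,L$.

\emph{Step 1: the depth.} The rows of all $A_j$ have bounded $\ell^1$ norm, so $\|G\|_\infty\le M$ for some $M=M(d,q,L)\ge1$. Replace the output neuron by the two hidden neurons $M\pm G$, and append a layer that recovers $G$ by \eqref{eq:id}. If the new hidden layer is odd, replicate it. The network remains balanced. Repeating this, we reach exactly $L$ layers.

\emph{Step 2: the biases.} Add neurons of constant value $1$, namely $n$ to each odd hidden layer and one to each even hidden layer. In layer $1$ they are produced by a bias. In every later layer they are the average of the activated constant neurons of the preceding layer. For $j\ge2$, layer $j-1$ now contains $n_j$ constant neurons. Replace each bias $b$ of layer $j$ by the weight $b/n_j$ on each of them. The network remains balanced, and $b_2=\dots=b_L=0$.

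\emph{Step 3: scaling.} Multiply $(A_j,b_j)$ by $Cn_j/q$ for each $j$. All weights are then bounded by $C$. Since $\varrho_2$ is positively homogeneous of degree $2$, induction shows that $z_j$ is multiplied by $q^{-(2^j-1)}S_j$. Each $A_j$ has at most $qn\max(q,d)$ entries, so there are $O(n)$ weights.
\end{proof}

\begin{lemma}\label{lem:member}
Let $0<\gamma<\gamma_-$, and let $q,L_0\in\N$ with $L_0\le\bl^\ast$. There is $\kappa>0$ such that the following holds for all $f\in C([0,1]^d)$ with $\|f\|_\infty\le q$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that for every $n\in\N$ there are $t_n\in[0,n^\gamma]$ and a function $G_n$, realized by an $(n,q)$-balanced network with at most $L_0$ layers, such that $\|f-t_nG_n\|_\infty\le qn^{-\alpha}$. Then $\pm\kappa f\in U$.
\item Suppose that $0<\delta\le1$ and that $\delta f$ is realized with at most $L_0$ layers, with widths and weights bounded by $q$. Then $\pm\kappa\,\delta^{\alpha/(\alpha+\gamma)}f\in U$.
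\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:gamma} there are an integer $L\in[L_0,\bl^\ast]$ and finite numbers $C_n\in[1,\bc(n)]$ with $S_L(n,C_n)\gtrsim n^\gamma$. Take $K$ from Lemma \ref{lem:amplify}, and enlarge it so that $\bl(K)\ge L$. Then $\pm\kappa t_nG_n\in\Sigma_{Kn}$ for all $n$, provided $\kappa$ is small enough. For $N\ge K$, put $n=\lfloor N/K\rfloor\ge N/(2K)$. The distance from $\pm\kappa f$ to $\Sigma_N$ is at most $\kappa q(2K)^\alpha N^{-\alpha}$. For $N<K$ the same bound holds because $0\in\Sigma_N$. It suffices to require also that $\kappa q(2K)^\alpha\le1$.

(b) Put $\varepsilon=\delta^{\alpha/(\alpha+\gamma)}$ and apply (a) to $\varepsilon f$. If $n<\delta^{-1/(\alpha+\gamma)}$, then $\varepsilon\le n^{-\alpha}$ and we take $t_n=0$. Otherwise take $G_n=\delta f$ and $t_n=\varepsilon/\delta\le n^\gamma$.
\end{proof}

Both families of bumps are built from the splines
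\begin{equation}\label{eq:g}
g_p(s)=\sum_{j=0}^p(-1)^j\binom pj\varrho_2(s+1-j),\qquad p\ge3.
\end{equation}
They satisfy $g_p(0)=1$ and vanish outside $(-1,p-1)$. The function $g_3$ is a multiple of the quadratic B-spline, with $0\le g_3\le3/2$. Since $g_{p+1}=g_p-g_p(\cdot-1)$, the function $g_p$ is orthogonal to all polynomials of degree at most $p-4$. Finally,
\begin{equation}\label{eq:gscale}
g_{p,h}(s):=h^2g_p(s/h)=\sum_{j=0}^p(-1)^j\binom pj\varrho_2\bigl(s+(1-j)h\bigr),
\end{equation}
and the coefficients on the right are bounded uniformly for $0<h\le1$.

\begin{lemma}\label{lem:flat}
Let $0<\gamma<\gamma_-$. There is $\kappa>0$ such that for all $0<h\le1$ and $y\in[0,1]^d$ there is a function $\vartheta_{h,y}$ with $\vartheta_{h,y}(y)=1$ that vanishes outside
\[
y+(-3dh,3dh)^{d-1}\times(-3dh^2,3dh^2)
\]
and satisfies $\pm\kappa h^{4\alpha/(\alpha+\gamma)}\vartheta_{h,y}\in U$.
\end{lemma}

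\begin{proof}
With $I$ running through all subsets of $\{1,\dots,d-1\}$, define
\[
\vartheta(x)=\sum_I(-1)^{|I|}\,g_3\Bigl(x_d+2\sum_{j\in I}g_3(x_j)\Bigr).
\]
Then $|\vartheta|\le2^d$ and $\vartheta(0)=\sum_I(-1)^{|I|}g_3(2|I|)=1$. If $j<d$ and $x_j\notin(-1,2)$, then $g_3(x_j)=0$, and the terms for $I$ and $I\cup\{j\}$ cancel for every $I\not\ni j$. If $x_d\notin(2-3d,2)$, every term vanishes. So $\vartheta$ vanishes outside $(-3d,3d)^d$. Put
\[
\vartheta_{h,y}(x)=\vartheta\Bigl(\frac{x_1-y_1}h,\dots,\frac{x_{d-1}-y_{d-1}}h,\frac{x_d-y_d}{h^2}\Bigr).
\]
Then
\[
h^4\vartheta_{h,y}(x)=\sum_I(-1)^{|I|}\,g_{3,h^2}\Bigl(x_d-y_d+2\sum_{j\in I}g_{3,h}(x_j-y_j)\Bigr).
\]
By \eqref{eq:gscale}, and by \eqref{eq:id} applied to $x_d$, the right side is realized with three layers, with widths and weights bounded in terms of $d$. Apply Lemma \ref{lem:member}(b) with $\delta=h^4$.
\end{proof}

The second bump is an average of ridge functions. That such averages can have compact support is a classical property of the Radon transform; see \cite{OWSS,Woj} for its use with ReLU networks. Fix $k=d+3$ and $p=2k+4$. Let $\omega\in\R^d$ consist of the first $d$ coordinates of a uniformly distributed point on the unit sphere of $\R^{2k+3}$. For $0<h\le1$ and $y\in[0,1]^d$, put
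\begin{equation}\label{eq:phi}
\phi_{h,y}(x)=\E\,g_p\bigl(\omega\cdot(x-y)/h\bigr).
\end{equation}

\begin{lemma}\label{lem:radial}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $\phi_{h,y}(y)=1$, and $\phi_{h,y}(x)=0$ if $|x-y|\ge ph$.
\item There is $q=q(d)$ such that for all $n,h,y$ there are $(n,q)$-balanced networks with two and four layers whose realizations $G$ and $G'$ satisfy
\[
\|\phi_{h,y}-h^{-2}G\|_\infty\lesssim\sqrt{\frac{\log(2n/h)}n},\qquad
\|\phi_{h,y}-h^{-4}G'\|_\infty\lesssim\frac1n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each unit vector $e\in\R^d$, the variable $\omega\cdot e$ has density $c_k(1-s^2)^k$ on $[-1,1]$. Hence $\phi_{h,y}(x)=\psi(|x-y|^2/h^2)$, where $\psi(0)=1$ and
\begin{equation}\label{eq:psi}
\psi(u)=\E\,g_p(\omega_1\sqrt u)=\frac{c_k}{\sqrt u}\int g_p(s)\,\varrho_k(1-s^2/u)\,ds\qquad(u>0).
\end{equation}
If $u\ge p^2$, the last factor is a polynomial of degree $2k=p-4$ on the support of $g_p$. So $\psi(u)=0$.

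(b) Let $\omega^{(1)},\dots,\omega^{(n)}$ be independent copies of $\omega$, and put
\[
G(x)=\frac1n\sum_{i=1}^n g_{p,h}\bigl(\omega^{(i)}\cdot(x-y)\bigr).
\]
By \eqref{eq:gscale}, $G$ is realized by a balanced network with two layers. The function $\phi_{h,y}-h^{-2}G$ is $O(1/h)$-Lipschitz, and each of its values is a mean of $n$ independent, centered, uniformly bounded variables. Apply Hoeffding's inequality at the $O((n/h)^d)$ points of an $(h/n)$-net of the cube. A union bound gives the first estimate with positive probability.

For the second estimate, \eqref{eq:psi} and $k\ge4$ show that $\psi\in C^3((0,\infty))$. For $|s|\le1$ we have $g_p(s)+g_p(-s)=2+(2-p)s^2$, so $\psi$ is affine on $[0,1]$. Thus $\psi\in C^3([0,\infty))$, and Taylor's formula gives
\[
\psi(u)=-\frac12\int_0^{p^2}\psi'''(s)\,\varrho_2(s-u)\,ds\qquad(u\ge0).
\]
Put $s_i=ip^2/n$ and $a_i=-\frac n2\int_{s_{i-1}}^{s_i}\psi'''=O(1)$. Then $\psi(u)=\frac1n\sum_{i=1}^na_i\varrho_2(s_i-u)+O(1/n)$, uniformly in $u\ge0$. We may therefore take
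\[
G'(x)=\frac1n\sum_{i=1}^na_i\,\varrho_2\bigl(h^2s_i-|x-y|^2\bigr).
\]
A balanced network for $G'$ has the replicated neurons $\pm(x_j-y_j)$ in layer $1$, the two neurons $d\pm|x-y|^2$ in layer $2$, and, by \eqref{eq:id}, the $n$ neurons $h^2s_i-|x-y|^2$ in layer $3$.
\end{proof}

For small $\alpha$, the unit ball contains $\phi_{h,y}$ at the same height as a single ridge function. The proof uses different networks in different ranges of $n$.

\begin{lemma}\label{lem:radialU}
Let $\bl^\ast\ge4$, $0<\gamma<\gamma_-$, $\alpha<1$ and $\alpha(\alpha-\frac12)<\gamma(1-\alpha)$. There is $\kappa>0$ such that $\pm\kappa h^{2\alpha/(\alpha+\gamma)}\phi_{h,y}\in U$ for all $0<h\le1$ and $y\in[0,1]^d$.
\end{lemma}

\begin{proof}
Put $M_1=h^{-2/(\alpha+\gamma)}$, $M_2=M_1^{2+\alpha/\gamma}$ and $\varepsilon=M_1^{-\alpha}$. Then $\varepsilon h^{-2}=M_1^\gamma$ and $\varepsilon h^{-4}=M_2^\gamma$. We verify the hypothesis of Lemma \ref{lem:member}(a) for $f=\varepsilon\phi_{h,y}$, using $G$ and $G'$ from Lemma \ref{lem:radial}(b).

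If $n<M_1$, take $t_n=0$. The error is $O(\varepsilon)=O(n^{-\alpha})$.

If $n\ge M_2$, take $t_n=M_2^\gamma$ and $G_n=G'$. The error is $O(1/n)=O(n^{-\alpha})$.

If $M_1\le n<M_2$, take $t_n=M_1^\gamma$ and $G_n=G$. Then
\[
n^\alpha\|f-t_nG_n\|_\infty\lesssim M_1^{-\alpha}n^{\alpha-1/2}\sqrt{\log(2M_1)}\le M_1^{-\sigma}\sqrt{\log(2M_1)},
\]
where $\sigma=\alpha$ if $\alpha\le\frac12$, and $\sigma=1-\alpha-\alpha(\alpha-\frac12)/\gamma$ otherwise. In both cases $\sigma>0$, so the right side is bounded.
\end{proof}

\section{Error bounds for uniform approximation}\label{sec:upper}

In this section we assume $\gamma_+<\infty$ and fix $\gamma>\gamma_+$. Then $L:=\bl^\ast$ and all $\bc(n)$ are finite, and $S_L(n,\bc(n))\lesssim n^\gamma$.

We begin with a normal form. It treats odd and even layers differently, as does the ReLU estimate \cite[Lemma 4.1]{GV}. It replaces the power $n^{(2^L-1)/2}$ in \cite[Lemma 4.1]{AG} by $n^{\lfloor2^L/3\rfloor}$, which is optimal by Lemma \ref{lem:amplify} with $G(x)=x_1$.

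\begin{lemma}\label{lem:normal}
Every $F\in\Sigma_n$ can be written as $F=S_L(n,\bc(n))\,G$, where $G$ is realized by a network with at most $L$ layers such that
\begin{itemize}
\item all weights are bounded by $1$, and each row of $A_j$, $j\ge2$, has $\ell^1$ norm at most $1$;
\item at most $n$ hidden neurons have a nonzero outgoing weight.
\end{itemize}
Moreover, $F$ and $\nabla F$ are Lipschitz on $[0,1]^d$ with constants $O(n^\gamma)$.
\end{lemma}

\begin{proof}
Put $C=\bc(n)$, and take an admissible network for $F$ with $L'\le L$ layers. Replace $(A_j,b_j)$ by $(A_j/(Cn_j),\,b_j/S_j)$. Since $S_j=Cn_jS_{j-1}^2$, this divides $z_j$ by $S_j$. Now all weights are bounded by $1$, and in each even layer their absolute values add up to at most $1$.

Let $j<L'$ be even, and let $\sigma_i$ be the $\ell^1$ norm of the $i$th row of $(A_j,b_j)$, so that $\sum_i\sigma_i\le1$. Divide this row by $\sigma_i$ if $\sigma_i\ne0$, and multiply the $i$th column of $A_{j+1}$ by $\sigma_i^2$. The realization is unchanged, and each row of $A_{j+1}$ now has $\ell^1$ norm at most $\sum_i\sigma_i^2\le1$. Do this for all even $j<L'$, and then multiply the last layer by $S_{L'}/S_L\le1$. No new nonzero weights have been created, so the network has the stated properties.

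We have $\nabla\varrho_2(z)=2\varrho_1(z)\nabla z$. Together with the row bounds, this shows by induction over the layers that $z$, $\nabla z$ and the Lipschitz constant of $\nabla z$ are bounded on the cube in terms of $d$ and $L$, for every neuron $z$. The last assertion follows.
\end{proof}

This suffices for linear recovery. For nonlinear recovery we need the local structure of a network. On a ball of radius $h$, and up to an error $O(h^4)$, neurons interact only in pairs, whatever the depth.

To state this, let $0<h\le\frac12$, and let $\mathcal A$ be a finite set of affine functions that are bounded by $1$ on $B$. We say that $v:B\to\R$ has an \emph{expansion of size $K$ over $\mathcal A$} if
\begin{equation}\label{eq:exp}
v=v_0+hv_1+h^2v_2+h^3v_3+h^4v_4,
\end{equation}
where $v_0$ is constant, $v_1$ is affine, $|v_0|,|v_1|,|v_4|\le K$ on $B$, and
\[
v_2=\sum_{\lambda\in\mathcal A}a_\lambda\,\varrho_2(\lambda),\qquad
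v_3=\sum_{\lambda,\lambda'\in\mathcal A}a_{\lambda,\lambda'}\,\varrho_1(\lambda)\varrho_2(\lambda')
\]
with $\sum|a_\lambda|\le K$ and $\sum|a_{\lambda,\lambda'}|\le K$.

\begin{lemma}\label{lem:local}
Let $G$ be as in Lemma \ref{lem:normal}. Let $T(y)=x_0+hDy$, where the matrix $D$ has operator norm at most $1$ and $T(B)\subset[0,1]^d$. Then $G\circ T$ has an expansion of size $K(d,L)$ over a set $\mathcal A$ with $|\mathcal A|\le2n$.
\end{lemma}

\begin{proof}
Composed with $T$, the neurons of layer $1$ have expansions of size $d+1$ over the empty set. An affine combination with coefficients of $\ell^1$ norm at most $1$ and bias bounded by $1$ increases the size by at most $1$. It therefore suffices to prove the following claim and to apply it, layer by layer, to the at most $n$ hidden neurons with a nonzero outgoing weight.

\emph{If $v$ has an expansion of size $K\ge1$ over $\mathcal A$, then $\varrho_2(v)$ has an expansion of size bounded in terms of $K$, after at most two functions are added to $\mathcal A$.}

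Put $u=v_0+hv_1$. The inequality $|\varrho_2(u+t)-\varrho_2(u)-2\varrho_1(u)t|\le t^2$ gives
\[
\varrho_2(v)=\varrho_2(u)+2\varrho_1(u)\,(h^2v_2+h^3v_3)+O_K(h^4)\quad\text{on }B.
\]

\emph{Case 1: $v_0\le-Kh$.} Then $u\le0$ on $B$, and $\varrho_2(v)=O_K(h^4)$.

\emph{Case 2: $|v_0|<Kh$.} Add $\lambda=u/(2Kh)$, which is bounded by $1$ on $B$. Then
\[
\varrho_2(v)=4K^2h^2\varrho_2(\lambda)+4Kh^3\varrho_1(\lambda)v_2+O_K(h^4).
\]

\emph{Case 3: $v_0\ge Kh$.} Then $u\ge0$ on $B$, and
\[
\varrho_2(v)=v_0^2+2hv_0v_1+h^2(v_1^2+2v_0v_2)+2h^3(v_1v_2+v_0v_3)+O_K(h^4).
\]
Add $\pm\lambda$, where $\lambda=v_1/K$, and use
\[
v_1^2=K^2\bigl(\varrho_2(\lambda)+\varrho_2(-\lambda)\bigr),\qquad
v_1v_2=K\bigl(\varrho_1(\lambda)-\varrho_1(-\lambda)\bigr)v_2 .
\]
In each case the result has the form \eqref{eq:exp}.
\end{proof}

Each term of an expansion varies in at most two directions, so its frequencies lie in a plane. The next lemma provides a single kernel that nearly reproduces the frequencies of many planar sets. It is proved in Appendix \ref{app:aux}.

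\begin{lemma}\label{lem:kernel}
Let $d\ge2$, $M,N\in\N$, $\Lambda\ge2$ and $1\le R\le\Lambda$. For $\nu=1,\dots,N$, let
\[
\Pi_\nu=\{sa_\nu+s'a'_\nu:\ |s|,|s'|\le1\},
\]
where $a_\nu,a'_\nu\in\R^d$ satisfy $|a_\nu|,|a'_\nu|\le\Lambda$ and $|a_\nu||a'_\nu|\le\Lambda$. There is a continuous function $w:B\to\mathbb C$ such that
\[
\|w\|_{L^1(B)}\lesssim N^3R^d\log^2\Lambda,\qquad \|w\|_{L^\infty(B)}\lesssim NR^d\Lambda,
\]
and
\[
\Bigl|\int_Bw(y)e^{i\xi\cdot y}\,dy-1\Bigr|\lesssim R^{-M}\qquad\text{for all }\xi\in\bigcup_\nu\Pi_\nu .
\]
The implied constants depend only on $d$ and $M$.
\end{lemma}

We now deduce an inequality of Remez type: a difference of networks that is small outside a set of small measure is small everywhere. For trigonometric polynomials, such inequalities are derived from kernel estimates in \cite{TT}. To deal with the boundary of the cube, put $\delta(s)=\min(s,1-s)$. For $0<h\le\frac12$, let $\mu_h$ be the probability measure on $[h^4/2,1-h^4/2]^d$ with density
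\[
\bigl(8\log(1/h)\bigr)^{-d}\prod_{j=1}^d\delta(x_j)^{-1}.
\]

\begin{lemma}\label{lem:remez}
Let $d\ge2$ and $0<\eta<1$. There is $c_0>0$ with the following property. Let $n\in\N$, $0<h\le\frac12$, $t>0$, and let $H=F-F'$ with $F,F'\in\Sigma_n$. If
\[
\mu_h(\{|H|>t\})\le c_0\,n^{-2}h^{d+1+\eta},
\]
then
\[
\|H\|_\infty\lesssim n^6h^{-\eta}\,(t+n^\gamma h^4).
\]
\end{lemma}

\begin{proof}
Put $J=\lceil\log_2(1/h)\rceil$.

\emph{Step 1: localization.} Project a maximum point of $|H|$ onto $[h^4,1-h^4]^d$, and call the result $x_0$. By Lemma \ref{lem:normal},
\begin{equation}\label{eq:x0}
\|H\|_\infty\le|H(x_0)|+O(n^\gamma h^4).
\end{equation}
Let $D=\operatorname{diag}(\delta(x_{0,1}),\dots,\delta(x_{0,d}))$ and $T(y)=x_0+hDy$. For $x\in T(B)$ we have $\frac12\le\delta(x_j)/\delta(x_{0,j})\le\frac32$. Hence $T(B)$ lies in the support of $\mu_h$. By a change of variables, the set $E=\{y\in B:|H(T(y))|>t\}$ satisfies
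\begin{equation}\label{eq:E}
|E|\lesssim J^dh^{-d}\,\mu_h(\{|H|>t\}).
\end{equation}

\emph{Step 2: approximation by an exponential sum.} By Lemmas \ref{lem:normal} and \ref{lem:local}, the function $v=n^{-\gamma}H\circ T$ has an expansion \eqref{eq:exp} of size $K=O(1)$ over a set $\mathcal A$ with $|\mathcal A|\le4n$. Add $\lambda_0=v_1/K$ to $\mathcal A$. Every $\lambda\in\mathcal A$ is bounded by $1$ on $B$, so $|\nabla\lambda|\le1$.

Jackson's theorem \cite[Chapter 7]{DL} states that a $2\pi$-periodic function with Lipschitz derivative of order $r-1$ is within $O(N^{-r})$, uniformly, of a trigonometric polynomial of degree at most $N$. Apply it with $N=2^s$ to periodic extensions from $[-1,1]$ of $\varrho_1$, $\varrho_2$ and the identity, and take successive differences. On $[-1,1]$ we obtain
\[
\varrho_1=\sum_{s\ge0}\tau_{1,s},\qquad\varrho_2=\sum_{s\ge0}\tau_{2,s},\qquad\mathrm{id}=\sum_{s\ge0}\tau_{3,s},
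\]
where $\tau_{r,s}$ is a trigonometric polynomial of degree at most $2^s$ with $\sup_\R|\tau_{r,s}|\lesssim2^{-rs}$.

Insert these series into $v_1=K\lambda_0$, $v_2$ and $v_3$. In $v_1$ and $v_2$, keep the terms with $s\le J$. In $v_3$, keep the products $\tau_{1,s}(\lambda)\tau_{2,s'}(\lambda')$ with $s+s'\le J$. Drop $v_4$. This produces a finite sum $P(y)=\sum_\xi c_\xi e^{i\xi\cdot y}$ with
\begin{equation}\label{eq:P}
\sup_B|v-P|\lesssim h2^{-3J}+h^22^{-2J}+h^3\sum_{s+s'>J}2^{-s-2s'}+h^4\lesssim h^4 .
\end{equation}
Each retained polynomial or product consists of $O(2^J)$ exponentials, with coefficients of size $O(2^{-rs})$ or $O(2^{-s-2s'})$, respectively. Hence $\sum_\xi|c_\xi|\lesssim1/h$. All frequencies of $P$ lie in the sets $\Pi$ of Lemma \ref{lem:kernel} that belong to the pairs
\[
(a,a')=(2^s\nabla\lambda,\ 2^{J-s}\nabla\lambda'),\qquad\lambda,\lambda'\in\mathcal A,\quad0\le s\le J.
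\]
There are $N\lesssim n^2J$ such pairs, and they satisfy the hypotheses of that lemma with $\Lambda=2^J$.

\emph{Step 3: the kernel.} Apply Lemma \ref{lem:kernel} with $R=h^{-\eta/(2d)}$ and $M=\lceil10d/\eta\rceil$, so that $R^{-M}\le h^5$. Then
\[
\|w\|_{L^1(B)}\lesssim n^6J^5h^{-\eta/2}\lesssim n^6h^{-\eta},\qquad
\|w\|_{L^\infty(B)}\lesssim n^2Jh^{-1-\eta/2},
\]
and $|P(0)-\int_BwP|\lesssim h^5\sum_\xi|c_\xi|\lesssim h^4$. Together with \eqref{eq:x0} and \eqref{eq:P}, this gives
\begin{align*}
\|H\|_\infty&\le\Bigl|\int_Bw\cdot(H\circ T)\Bigr|+O\bigl(n^6h^{-\eta}\,n^\gamma h^4\bigr)\\
&\le\|w\|_{L^\infty(B)}\,|E|\,\|H\|_\infty+O\bigl(n^6h^{-\eta}(t+n^\gamma h^4)\bigr).
\end{align*}
By \eqref{eq:E} and the hypothesis, $\|w\|_{L^\infty(B)}|E|\lesssim c_0J^{d+1}h^{\eta/2}\lesssim c_0$. Choose $c_0$ so that this product is at most $\frac12$, and absorb the first term into the left side.
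\end{proof}

The last ingredient is a standard covering estimate, also proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:net}
There is a finite set $\mathcal F_n\subset\Sigma_n$ with $\log|\mathcal F_n|\lesssim n\log(2n)$ such that every $f\in U$ is within $3n^{-\alpha}$ of an element of $\mathcal F_n$ in the uniform norm.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $d\in\N$, $\alpha>0$ and $\gamma_+<\infty$. Then
\[
\elin(U)\ge\frac2d\cdot\frac{\alpha}{\alpha+\gamma_+}.
\]
If $d\ge2$ and $\alpha>6$, then also
\[
\edet(U)\ge\frac{4(\alpha-6)}{(d+1)(\alpha+\gamma_+)+12}\ge\frac4{d+1}\cdot\frac{\alpha-10}{\alpha+\gamma_+}.
\]
\end{theorem}

\begin{proof}
\emph{The linear method.} Let $I_N$ be piecewise multilinear interpolation on the uniform grid of mesh $1/N$. It uses $(N+1)^d$ samples. On each cell it has norm one and reproduces affine functions. For $f\in U$, choose $F\in\Sigma_n$ with $\|f-F\|_\infty\le2n^{-\alpha}$. By Lemma \ref{lem:normal}, on each cell $F$ is within $O(n^\gamma N^{-2})$ of an affine function. Hence
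\[
\|f-I_Nf\|_\infty\lesssim n^{-\alpha}+n^\gamma N^{-2}.
\]
For $n=\lceil N^{2/(\alpha+\gamma)}\rceil$ this is $O(N^{-2\alpha/(\alpha+\gamma)})$. Let $\gamma\downarrow\gamma_+$.

\emph{The nonlinear method.} Fix a small $\eta>0$. For $n\in\N$, put
\[
s=\frac{\alpha+\gamma}4,\qquad h=\tfrac12n^{-s},\qquad t=6n^{-\alpha},\qquad\pi_n=c_0n^{-2}h^{d+1+\eta}.
\]
We choose the points by the usual random construction of $\varepsilon$-nets \cite{HW}. Draw
\[
m_n=\bigl\lceil\pi_n^{-1}(1+2\log|\mathcal F_n|)\bigr\rceil\lesssim n^{3+(d+1+2\eta)s}
\]
independent points from $\mu_h$. A fixed set of $\mu_h$-measure greater than $\pi_n$ is missed with probability at most $e^{-m_n\pi_n}$, and $|\mathcal F_n|^2e^{-m_n\pi_n}<1$. So we can fix points $x_1,\dots,x_{m_n}$ that meet every set $\{|F-F'|>t\}$, with $F,F'\in\mathcal F_n$, whose $\mu_h$-measure exceeds $\pi_n$.

Order $\mathcal F_n$ arbitrarily. Given the samples of $f\in U$, let $A(f)$ be the first $F'\in\mathcal F_n$ such that $|F'(x_i)-f(x_i)|\le3n^{-\alpha}$ for all $i$. By Lemma \ref{lem:net} there is $F\in\mathcal F_n$ with $\|f-F\|_\infty\le3n^{-\alpha}$, so $A(f)$ exists. We have $|F-A(f)|\le t$ at all sample points, and hence $\mu_h(\{|F-A(f)|>t\})\le\pi_n$. Since $n^\gamma h^4\le n^{-\alpha}$, Lemma \ref{lem:remez} yields
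\[
\|f-A(f)\|_\infty\lesssim n^{6-\alpha+\eta s}.
\]
By monotonicity of $e^{\mathrm{det}}_m$ in $m$,
\[
\edet(U)\ge\frac{\alpha-6-\eta s}{3+(d+1+2\eta)s}.
\]
Let $\eta\downarrow0$ and $\gamma\downarrow\gamma_+$. The last inequality of the theorem follows from $12\le4(d+1)$ and $\frac{\alpha-6}{\alpha+\gamma_++4}\ge\frac{\alpha-10}{\alpha+\gamma_+}$.
\end{proof}

\section{Hardness of uniform approximation}\label{sec:hard}

We now use the bumps of Section \ref{sec:bumps} to bound the optimal orders from above. If $\gamma_-=\infty$, the quotient $\alpha/(\alpha+\gamma_-)$ is read as $0$.

\begin{theorem}\label{thm:hard}
Let $d\in\N$, $\alpha>0$ and $\bl^\ast\ge3$. Then
\[
\emc(U)\le\frac4{d+1}\cdot\frac{\alpha}{\alpha+\gamma_-}
\qquad\text{and}\qquad
\elin(U)\le\frac2d\cdot\frac{\alpha}{\alpha+\gamma_-}.
\]
If in addition $\bl^\ast\ge4$, $\gamma_-<\infty$ and $\alpha\le1-\frac1{2\gamma_-}$, then
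\[
\emc(U)\le\frac2d\cdot\frac{\alpha}{\alpha+\gamma_-}.
\]
\end{theorem}

\begin{proof}
Fix $m\in\N$ and $0<\gamma<\gamma_-$. In each of the three parts, the claim follows by letting $\gamma\uparrow\gamma_-$.

\emph{Arbitrary methods.} Define $h$ by $(6d)^{-d}h^{-(d+1)}=2m$. The lattice $(6dh\Z)^{d-1}\times6dh^2\Z$ has at least $2m$ points $y$ in $[0,1]^d$, and the corresponding boxes in Lemma \ref{lem:flat} are disjoint. Lemmas \ref{lem:flat} and \ref{lem:avg} give
\[
e^{\mathrm{MC}}_m\gtrsim h^{4\alpha/(\alpha+\gamma)}\asymp m^{-\frac4{d+1}\cdot\frac{\alpha}{\alpha+\gamma}}.
\]

\emph{Linear methods.} Take $p$ as in \eqref{eq:phi}, and now put $h=(2m)^{-1/d}/(2p)$. The lattice $2ph\Z^d$ has at least $2m$ points in $[0,1]^d$, and the open balls of radius $ph$ around them are disjoint. Let $A(f)=\sum_{i=1}^mf(x_i)\varphi_i$ be a linear method. One of the balls contains no $x_i$; let $y$ be its center. By \eqref{eq:gscale} and Lemma \ref{lem:member}(b) with $\delta=h^2$, the ridge functions
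\[
f_\omega(x)=\varepsilon\,g_p\bigl(\omega\cdot(x-y)/h\bigr),\qquad\varepsilon=\kappa h^{2\alpha/(\alpha+\gamma)},
\]
belong to $U$ for all $|\omega|\le1$. Average over $\omega$ as in \eqref{eq:phi}. Lemma \ref{lem:radial}(a) gives
\[
\E\bigl[f_\omega(y)-A(f_\omega)(y)\bigr]=\varepsilon\Bigl(1-\sum_{i=1}^m\phi_{h,y}(x_i)\varphi_i(y)\Bigr)=\varepsilon .
\]
So the error at some $f_\omega$ is at least $\varepsilon$, and $e^{\mathrm{lin}}_m\gtrsim m^{-\frac2d\cdot\frac{\alpha}{\alpha+\gamma}}$.

\emph{Small $\alpha$.} The additional hypotheses give $\alpha(\alpha-\frac12)<\frac12\le\gamma_-(1-\alpha)$. Hence Lemma \ref{lem:radialU} applies for all $\gamma$ close enough to $\gamma_-$. Use it with the scale $h$ and the $2m$ lattice points of the previous part. By Lemmas \ref{lem:radial}(a) and \ref{lem:avg}, $e^{\mathrm{MC}}_m\gtrsim m^{-\frac2d\cdot\frac{\alpha}{\alpha+\gamma}}$.
\end{proof}

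\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\gamma_-=\gamma_+=(2^{\bl^\ast}-1)\theta+\lfloor2^{\bl^\ast}/3\rfloor$ by \eqref{eq:S}. Combine Theorems \ref{thm:upper} and \ref{thm:hard}. The second lower bound in (ii) is trivial for $\alpha\le10$. For $d=1$, both (ii) and (iii) follow from $2/d=4/(d+1)$.
\end{proof}

\begin{remark}
The linear order cannot be exceeded on a grid, even with nonlinear reconstruction. If the $m$ sample points form a product $X_1\times\dots\times X_d$, some $X_j$ has at most $m^{1/d}$ elements. Then $g_3((x_j-y_j)/h)$ vanishes on the grid for some $y_j\in[0,1]$ and $h\asymp m^{-1/d}$. By Lemma \ref{lem:member}(b), its multiples by $\pm\kappa h^{2\alpha/(\alpha+\gamma)}$ lie in $U$, and they have the same samples.
\end{remark}

\appendix

\section{Appendix: Proofs of Lemmas \ref{lem:kernel} and \ref{lem:net}}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
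\emph{Step 1: triangles.} Every triangle $\Delta\subset\R^2$ of diameter at most $8\Lambda$ satisfies
\begin{equation}\label{eq:tri}
\int_{|y|\le1}|\widehat{\mathbf 1_\Delta}(y)|\,dy\lesssim\log^2\Lambda .
\end{equation}
This is the continuous form of the classical bound for Lebesgue constants of polygons \cite{YY,KL}; we include the short proof. The triangle $\Delta$ is the image of the standard triangle $\Delta_0$ under an affine map whose linear part has norm at most $16\Lambda$. By a change of variables, the left side of \eqref{eq:tri} is at most $\int_{|u|\le16\Lambda}|\widehat{\mathbf 1_{\Delta_0}}(u)|\,du$. The divergence theorem gives
\[
|\widehat{\mathbf 1_{\Delta_0}}(u)|\lesssim\frac1{|u|}\sum_e\frac1{1+|u\cdot e|},
\]
where $e$ runs through the three edge vectors of $\Delta_0$. In polar coordinates the integral is therefore bounded by a multiple of
\[
\int_0^{16\Lambda}\!\!\int_0^{2\pi}\frac{d\varphi\,d\rho}{1+\rho|\cos\varphi|}
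\lesssim\int_0^{16\Lambda}\frac{\log(2+\rho)}{1+\rho}\,d\rho\lesssim\log^2\Lambda .
\]

\emph{Step 2: the kernel.} We may assume $|a'_\nu|\le|a_\nu|$. For each $\nu$, choose orthonormal coordinates in which $a_\nu$ lies on the first axis and $a'_\nu$ lies in the plane of the first two axes. In these coordinates, let
\[
\Omega_\nu=\bigl\{\xi:\ |\xi_1|\le2|a_\nu|+R,\ \ |\xi_2|\le|a'_\nu|+R,\ \ |\xi_j|\le R\text{ for }j\ge3\bigr\}.
\]
This box contains the $R$-neighborhood of $\Pi_\nu$, and $|\Omega_\nu|\lesssim R^d(1+|a_\nu|)(1+|a'_\nu|)\lesssim R^d\Lambda$. Put $\Omega=\bigcup_\nu\Omega_\nu$. Fix a smooth function $\chi$ supported in $B$ with $\chi(0)=1$, and define
\[
w=(2\pi)^{-d}\,\chi\cdot\widehat{\mathbf 1_\Omega}.
\]
Then $|w|\lesssim|\Omega|\lesssim NR^d\Lambda$. By Fubini's theorem,
\[
\int_Bw(y)e^{i\xi\cdot y}\,dy=(2\pi)^{-d}\int_{\Omega-\xi}\widehat\chi .
\]
For $\xi\in\Pi_\nu$, the set $\Omega-\xi$ contains the ball of radius $R$ around $0$. Since $(2\pi)^{-d}\int\widehat\chi=1$ and $\widehat\chi$ decays rapidly, the right side is $1+O(R^{-M})$.

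\emph{Step 3: the $L^1$ norm.} The set $\Omega$ is the disjoint union of the sets $E_\nu=\Omega_\nu\setminus\bigcup_{\nu'<\nu}\Omega_{\nu'}$. Fix $\nu$. In the coordinates chosen for $\Omega_\nu$, write $\xi=(\xi',\xi'')$ and $y=(y',y'')$ in $\R^2\times\R^{d-2}$. Let $E_\nu(\xi'')=\{\xi':(\xi',\xi'')\in E_\nu\}$. Then
\begin{equation}\label{eq:slice}
|\widehat{\mathbf 1_{E_\nu}}(y)|\le\int_{[-R,R]^{d-2}}\bigl|\widehat{\mathbf 1_{E_\nu(\xi'')}}(y')\bigr|\,d\xi'',
\end{equation}
with no integration if $d=2$.

Each box is defined by $2d$ affine inequalities. For fixed $\xi''$, each of them either defines a half-plane or does not depend on $\xi'$. Up to a null set, $E_\nu(\xi'')$ is thus a union of cells of an arrangement of at most $2dN$ lines. These cells are convex polygons of diameter at most $8\Lambda$. The arrangement has $O(N^2)$ edges, and each edge borders two cells, so the cells can be cut into $O(N^2)$ triangles in total. Integrating \eqref{eq:slice} over $B$ and using \eqref{eq:tri}, we get
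\[
\int_B|\widehat{\mathbf 1_{E_\nu}}|\lesssim R^{d-2}N^2\log^2\Lambda .
\]
Summing over $\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Delete the hidden neurons that have no nonzero outgoing weight, and pad with zero neurons. In this way each $F\in\Sigma_n$ is realized by an admissible network whose hidden layers all have width $n$. For each of the at most $L$ depths, this architecture has $O(n^2)$ parameters, and they are bounded by $\bc(n)\lesssim n^\gamma$.

Consider one layer as a function of its input and its parameters. Its values and its Lipschitz constant are bounded by a fixed polynomial in $n$, $\bc(n)$ and a bound for the input. Composing at most $L$ layers, we see that the map from the parameters (with the maximum norm) to $C([0,1]^d)$ has Lipschitz constant at most $(2n)^a$, where $a$ is independent of $n$.

Round each weight towards zero to a multiple of $(2n)^{-a-\alpha}$. The network stays admissible, and its realization moves by at most $n^{-\alpha}$. Let $\mathcal F_n$ be the set of realizations of the rounded networks. Each of the at most $n$ nonzero weights has polynomially many possible positions and values, so $\log|\mathcal F_n|\lesssim n\log(2n)$. Finally, every $f\in U$ is within $2n^{-\alpha}$ of an element of $\Sigma_n$.
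\end{proof}

\section{Appendix: Rectified power units}\label{app:repu}

\begin{theorem}
Let $r\ge2$ be an integer, and let $U_r$ be defined like $U$, with $\varrho_r$ in place of $\varrho_2$. Under the hypotheses of Theorem \ref{thm:main}, put
\[
\gamma_r=\frac{r^{\bl^\ast}-1}{r-1}\,\theta+\Bigl\lfloor\frac{r^{\bl^\ast}}{r^2-1}\Bigr\rfloor .
\]
Then
\[
\frac rd\cdot\frac{\alpha}{\alpha+\gamma_r}=\elin(U_r)\le\edet(U_r)\le\emc(U_r)\le\frac{2r}d\cdot\frac{\alpha}{\alpha+\gamma_r}.
\]
\end{theorem}

\begin{proof}
Use the recursion $S_j=Cn_jS_{j-1}^r$. Its solution is $S_j=C^{(r^j-1)/(r-1)}n^{\lfloor r^j/(r^2-1)\rfloor}$, so both exponents in \eqref{eq:gamma} become $\gamma_r$. On $[-M,M]$, the functions $s\mapsto\varrho_r(M+i+s)$, $i=0,\dots,r$, span the polynomials of degree at most $r$. Thus one hidden layer represents $s$ and $s^2$, and this replaces \eqref{eq:id}. Apart from \eqref{eq:id}, the proofs of Lemmas \ref{lem:amplify} and \ref{lem:member} use only homogeneity and $\varrho_r(1)=1$, so both lemmas remain valid.

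In the proof of Lemma \ref{lem:normal}, multiply the columns by $\sigma_i^r$. The same induction shows that the derivatives of $F\in\Sigma_n$ of order at most $r-1$ are Lipschitz with constants $O(n^\gamma)$, for each $\gamma>\gamma_r$. Continuous piecewise tensor-product Lagrange interpolation of degree $r-1$, on cells of side $1/N$, uses $O(N^d)$ samples. Its error on $U_r$ is $O(n^{-\alpha}+n^\gamma N^{-r})$. The choice $n=\lceil N^{r/(\alpha+\gamma)}\rceil$ proves the lower bound for $\elin(U_r)$.

Define $g_p$ by \eqref{eq:g} with $\varrho_r$ and $p=2k+r+2$. Then $g_p(0)=1$, $g_p$ vanishes outside $(-1,p-1)$, and $g_p$ is orthogonal to the polynomials of degree at most $p-r-2=2k$. So Lemma \ref{lem:radial}(a) still holds. Moreover, $h^rg_p(\cdot/h)$ is realized with two layers and bounded weights. The linear part of the proof of Theorem \ref{thm:hard}, with $\delta=h^r$, gives the matching upper bound for $\elin(U_r)$.

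Finally, the function $f(x)=\varrho_r(1-|x-y|^2/h^2)$ equals $1$ at $y$ and vanishes for $|x-y|\ge h$. Its multiple $h^{2r}f=\varrho_r(h^2-|x-y|^2)$ is realized with three layers, with bounded widths and weights. Lemma \ref{lem:member}(b) with $\delta=h^{2r}$ and Lemma \ref{lem:avg} with $h\asymp m^{-1/d}$ give the bound for $\emc(U_r)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} A.~Abdeljawad and P.~Grohs. Sampling complexity of deep approximation spaces. arXiv:2312.13379, 2023.

\bibitem{Bakh} N.~S.~Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity} 31 (2015), 502--516. Russian original 1959.

\bibitem{BGV} J.~Berner, P.~Grohs and F.~Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. \emph{ICLR}, 2023.

\bibitem{Cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2 (1989), 303--314.

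\bibitem{DL} R.~A.~DeVore and G.~G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{GKNV} R.~Gribonval, G.~Kutyniok, M.~Nielsen and F.~Voigtlaender. Approximation spaces of deep neural networks. \emph{Constr. Approx.} 55 (2022), 259--367.

\bibitem{GLT} P.~Grohs, S.~Lanthaler and M.~Trautner. Theory-to-practice gap for neural networks and neural operators. arXiv:2503.18219, 2025.

\bibitem{GT} P.~Grohs and M.~Tr\"odler. Limitations of learning tanh neural networks with finite precision. arXiv:2606.11104, 2026.

\bibitem{GV} P.~Grohs and F.~Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. \emph{Found. Comput. Math.} 24 (2024), 1085--1143.

\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2 (1987), 127--151.

\bibitem{HSW} K.~Hornik, M.~Stinchcombe and H.~White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks} 2 (1989), 359--366.

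\bibitem{KL} Yu.~Kolomoitsev and T.~Lomako. On the growth of Lebesgue constants for convex polyhedra. \emph{Trans. Amer. Math. Soc.} 370 (2018), 6909--6932.

\bibitem{OWSS} G.~Ongie, R.~Willett, D.~Soudry and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. arXiv:1910.01635, 2019.

\bibitem{TT} V.~Temlyakov and S.~Tikhonov. Remez-type and Nikol'skii-type inequalities: general relations and the hyperbolic cross polynomials. \emph{Constr. Approx.} 46 (2017), 593--615.

\bibitem{Voigt} F.~Voigtlaender. $L^p$ sampling numbers for the Fourier-analytic Barron space. arXiv:2208.07605, 2022.

\bibitem{Woj} S.~Wojtowytsch. Optimal bump functions for shallow ReLU networks: weight decay, depth separation and the curse of dimensionality. arXiv:2209.01173, 2022.

\bibitem{YY} A.~A.~Yudin and V.~A.~Yudin. Polygonal Dirichlet kernels and growth of Lebesgue constants. \emph{Math. Notes} 37 (1985), 124--135.

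\end{thebibliography}

\end{document}
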